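# A Short Proof of the Regret Bounds for Parallel Gaussian Process Optimization with Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a Gaussian process from noisy evaluations made in batches of size $K$, and revisit the regret theorem of Contal, Buffoni, Robicquet and Vayatis for the GP-UCB-PE algorithm. As printed, the theorem is false: both of its inequalities need an additive term. We give a short, self-contained proof of the corrected theorem, on finite and on compact domains, with the algorithm and its calibration unchanged. It rests on one confidence lemma and one determinant inequality, and it keeps the $\sqrt K$ gain and the dimension-free constants. The printed inequalities, with their exact constants, follow for all sufficiently large horizons. Two counterexamples show that the additive terms cannot be removed.

## 1 Introduction

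When an unknown function is expensive to evaluate, one often runs several evaluations at once, and hopes to lose little by choosing them before their results are known. For Gaussian process priors, the sequential problem was analyzed in [2] and the batch problem in [3], where the best guarantees require an initialization phase. The GP-UCB-PE algorithm of Contal et al. [1] has no such phase. It fills each batch with one optimistic query and $K-1$ exploratory ones. Theorem 1 of [1] bounds both the regret of the best query in each batch and the regret of all the queries.

The proof in [1] has six lemmas and imports four more from [2]. It was later adapted to determinantal point processes [4]. Takeno and Iwazaki [7] noticed an unjustified inequality in its last lemma and concluded that the regret of the algorithm remained unclear. We know of no complete proof in the literature. For other batch algorithms, bounds with an additive start-up cost are available in linear and general contextual bandits [5, 6] and in kernel bandits [7].

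In the present paper we correct the statement and prove it with two lemmas, using nothing beyond Gaussian conditioning and elementary probability. Several ingredients come from earlier work. The union bound over a net and the factorization of the information gain are from [2]. The comparison of an optimistic query with the preceding exploratory queries is the central idea of [1]. Treating the steps of large variance separately follows [6, 7], and traces of batch covariance matrices are used in [5, 8].

Sections 2 and 3 recall the setting and the algorithm. Section 4 states and proves the bounds. Section 5 contains the counterexamples, which the proof does not use.

## 2 Problem Statement and Background

### 2.1 Objective

Let $x^\star$ maximize $f:\mathcal X\to\mathbb R$. At iteration $t=0,1,\dots$ we choose $x_t^0,\dots,x_t^{K-1}\in\mathcal X$ and observe $f$ at these points with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. With $r_t^{(k)}=f(x^\star)-f(x_t^k)$, the batch and full cumulative regrets are
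$$R_T^K=\sum_{t<T}\min_{k<K}r_t^{(k)},\qquad R_{TK}=\sum_{t<T}\sum_{k<K}r_t^{(k)}.$$

### 2.2 Gaussian Processes

We assume $f\sim GP(0,\kappa)$ with $\kappa(x,x)\le1$. We exclude the cases $|\mathcal X|=1$ and $\kappa\equiv0$, in which there is no regret.

Let $\mathcal F_t$ be generated by the observations made before iteration $t$. Given $\mathcal F_t$, the process $f$ is Gaussian, with mean $\mu_t$ and standard deviation $\sigma_t$. Further observations can only lower the variance of a linear combination of values of $f$, and the new variance depends only on their locations. We write $\sigma_t^{(k)}$ for the deviation once $x_t^0,\dots,x_t^{k-1}$ are added, so that $\sigma_{t+1}\le\sigma_t^{(k)}\le\sigma_t\le1$.

The maximum information gain of a sequence of $n$ queries, repetitions allowed, and its normalized version are
$$\gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\big(\mathbf I+\sigma^{-2}[\kappa(x_i,x_j)]_{i,j}\big),\qquad \Gamma_T=\frac{2\gamma_{TK}}{\log(1+\sigma^{-2})}.$$

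## 3 Parallel Optimization Procedure

### 3.1 Confidence and Relevant Regions

Given a nondecreasing sequence $\beta_t>0$, let $f_t^\pm=\mu_t\pm\sqrt{\beta_t}\,\sigma_t$ and $y_t^\bullet=\max_{\mathcal X}f_t^-$. The relevant region is
$$\mathfrak R_t^+=\big\{x\in\mathcal X:\ \mu_t(x)+2\sqrt{\beta_{t+1}}\,\sigma_t(x)\ge y_t^\bullet\big\}.$$

### 3.2 GP-UCB-PE

The algorithm of [1] selects, with any measurable rule for ties,
$$x_t^0\in\operatorname*{argmax}_{\mathcal X}f_t^+,\qquad x_t^k\in\operatorname*{argmax}_{\mathfrak R_t^+}\sigma_t^{(k)}\quad(1\le k<K).$$
The whole batch is $\mathcal F_t$-measurable and lies in $\mathfrak R_t^+$.

## 4 Regret Bounds

### 4.1 Main Result

Fix $0<\delta<1$. We use the two calibrations of [1].

- **Finite case.** Take $\beta_t=2\log(|\mathcal X|\pi_t/\delta)$, where $\pi_t>0$ is nondecreasing and $\sum_{t\ge0}\pi_t^{-1}=1$.
- **Compact case.** Let $\mathcal X\subset[0,r]^d$ be compact and convex. Let $f$ be differentiable, with $\Pr(\sup_{\mathcal X}|\partial_jf|>u)\le ae^{-u^2/b^2}$ for all $u>0$ and $j\le d$. With $L=b\sqrt{\log(4da/\delta)}$ and $\bar t=\max(t,1)$, take
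$$\beta_t=2\log\frac{2\pi^2\bar t^{\,2}}{3\delta}+2d\log(\bar t^{\,2}drL).$$

We write $\bar t$ because the formula of [1] is undefined at $t=0$. We also assume $drL\ge1$, without which that formula can be negative. Enlarging $r$ always ensures this.

In our notation, Theorem 1 of [1] asserts that for every $T$, each of the inequalities
$$R_T^K\le\sqrt{2\tfrac TK\beta_T\Gamma_T+\tfrac\pi{\sqrt6}},\qquad R_{TK}\le\sqrt{18\,TK\beta_T\Gamma_T+\tfrac\pi{\sqrt6}}\tag{1}$$
holds with probability at least $1-\delta$. Section 5 refutes both assertions. We prove the following instead.

**Theorem 1.** *Let $C_0=2$ in the finite case and $C_0=82$ in the compact case. With probability at least $1-\delta$, for all $T\ge1$ simultaneously,*
$$R_T^K\le2\sqrt{\tfrac TK\beta_T\Gamma_T}+C_0\sqrt{\beta_T},$$
$$R_{TK}\le5\sqrt{TK\beta_T\Gamma_T}+(3\Gamma_T+C_0)K\sqrt{\beta_T}.$$

**Corollary 1.** *Fix the model, the calibration and $K$. For every sufficiently large $T$, both inequalities (1) hold together with probability at least $1-\delta$.*

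### 4.2 Discussion

The main claim of [1] is that $R_T^K=\mathcal O\big(\sqrt{(T/K)\beta_T\gamma_{TK}}\big)$. Theorem 1 gives it whenever $K\le T\Gamma_T$. If $\sup_x\kappa(x,x)=1$, as for the RBF and Matérn kernels, then $\Gamma_T\ge1$ and $K\le T$ suffices. The claimed order for $R_{TK}$ holds when, in addition, $K\Gamma_T\le T$.

Table 1 compares the leading constants in the normalization of [1], where the constant under the square root is written $C_1=c/\log(1+\sigma^{-2})$.

**Table 1.** Values of $c$.

| | $R_T^K$ | $R_{TK}$ | Range |
|---|---|---|---|
| Printed in [1] | 4 | 36 | false in general |
| Product of the constants in the lemmas of [1] | 8 | 72 | false in general |
| Theorem 1 | 8 | 50 | all $T$, with additive terms |
| Proof of Corollary 1 | $2+o(1)$ | $32+o(1)$ | $T\to\infty$, no additive term |

The value 8 is optimal for a bound covering all kernels and horizons (Section 5.1). We do not know whether 50 can be lowered to 36 in Theorem 1.

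The proof below has no telescoping sum, no comparison with $\sigma_t(x^\star)$, and no bound on the ratio of the variances before and within a batch. Both regrets are controlled by the single inequality (4), applied once to individual queries and once to whole batches.

### 4.3 Proofs of the Main Result

Set $\eta_t=0$ in the finite case and $\eta_t=3/\bar t^{\,2}$ in the compact case. Then $E=\sum_{t\ge0}\eta_t$ satisfies $2+10E\le C_0$. The first lemma controls the error of the posterior mean and its next move.

**Lemma 1.** *With probability at least $1-0.96\,\delta$, for all $t\ge0$ and $x\in\mathcal X$,*
$$|f(x)-\mu_t(x)|\le\sqrt{\beta_t}\,\big(\sigma_t(x)+\eta_t\big),\tag{2}$$
$$|\mu_{t+1}(x)-\mu_t(x)|\le\sqrt{\beta_t}\,\Big(\sqrt{\sigma_t^2(x)-\sigma_{t+1}^2(x)}+\eta_t\Big).\tag{3}$$

*Proof.* Let $g$ be $f-\mu_t$ or $\mu_{t+1}-\mu_t$. Given $\mathcal F_t$, it is a centered Gaussian process. Its deviation $s$ is $\sigma_t$ in the first case and, by the law of total variance, $(\sigma_t^2-\sigma_{t+1}^2)^{1/2}$ in the second.

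For a standard normal $Z$, the function $e^{u^2/2}\Pr(|Z|>u)=\sqrt{2/\pi}\int_0^\infty e^{-uv-v^2/2}\,dv$ is decreasing and equals $0.478\ldots$ at $u=\sqrt{2\log2}$. As $\beta_t\ge2\log2$, every fixed $z$ satisfies
$$\Pr\big(|g(z)|>\sqrt{\beta_t}\,s(z)\big)\le0.48\,e^{-\beta_t/2}.$$
Summing over $z$, $t$ and the two choices of $g$ settles the finite case.

In the compact case we sum over a net. Cut $[0,r]^d$ into $\lfloor\bar t^{\,2}drL\rfloor^d$ equal cubes and take the Euclidean projections of their centers onto $\mathcal X$. Every $x\in\mathcal X$ has such a point $z$ with $\|x-z\|_1\le\sqrt d\,\|x-z\|_2\le1/(L\bar t^{\,2})$. The union bound over these nets costs at most $0.96\sum_t3\delta/(2\pi^2\bar t^{\,2})<0.4\,\delta$.

Let $B$ be the event that $f$ is not $L$-Lipschitz for $\|\cdot\|_1$. By assumption $\Pr(B)\le\delta/4$. This has two consequences.

- *The means are Lipschitz* (Lévy's reflection argument). Let $\tau$ be the first $t$ at which $\mu_t$ is not $L$-Lipschitz. On $\{\tau=t\}$ some increment $f(x)-f(z)$ has posterior mean above $L\|x-z\|_1$, so $\Pr(B\mid\mathcal F_t)\ge1/2$ by symmetry. Hence $\Pr(\tau<\infty,\,B^c)\le\Pr(B)$. Outside an event of probability $\delta/2$, every $g$ is therefore $2L$-Lipschitz.
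- *The deviations are Lipschitz* (compare [9]). Since $\Pr(B)<\Pr(|Z|>1)$, the prior deviation of $f(x)-f(z)$ is at most $L\|x-z\|_1$. The conditional deviation of $g(x)-g(z)$ is no larger, so $s$ is $L$-Lipschitz by the triangle inequality.

Outside an event of probability $0.9\,\delta$ we thus have
$$|g(x)|\le|g(z)|+2/\bar t^{\,2}\le\sqrt{\beta_t}\big(s(x)+1/\bar t^{\,2}\big)+2/\bar t^{\,2}\le\sqrt{\beta_t}\big(s(x)+\eta_t\big).\qquad\square$$

The second lemma is deterministic. Write $w_t^k=\sigma_t(x_t^k)$ for the deviation at a query *before* its batch, and let $J=\{1\le t<T:\ x_t^0\in\mathfrak R_{t-1}^+\}$.

**Lemma 2.** *On every run of the algorithm,*
$$\sum_{t\in J}w_t^0\le\sqrt{T\Gamma_T/K},\qquad\sum_{t<T}\sum_{k<K}w_t^k\le\sqrt{TK\Gamma_T}+K\Gamma_T.$$

*Proof.* Cut the sequence of $TK$ queries into consecutive groups. Let $\Sigma_j$ be the covariance matrix of $f$ on group $j$ given the observations in the earlier groups, and let $V_j$ be its trace. By Schur complements, the determinant in the definition of $\gamma_{TK}$, evaluated at these queries, equals $\prod_j\det(\mathbf I+\sigma^{-2}\Sigma_j)$. Each factor is at least $1+\sigma^{-2}V_j\ge(1+\sigma^{-2})^{\min(1,V_j)}$. Taking logarithms,
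$$\sum_j\min(1,V_j)\le\Gamma_T.\tag{4}$$

First let the groups be single queries. For $t\in J$, the point $x_t^0$ was a candidate at every exploratory step of iteration $t-1$. So each of the $K$ queries $x_{t-1}^1,\dots,x_{t-1}^{K-1},x_t^0$ has $V_j\ge(w_t^0)^2$. These lists do not overlap, and (4) gives $K\sum_{t\in J}(w_t^0)^2\le\Gamma_T$. The Cauchy–Schwarz inequality yields the first bound.

Now let the groups be the batches, so that $V_t=\sum_k(w_t^k)^2$. By (4), at most $\Gamma_T$ batches have $V_t>1$, and each contributes at most $K$ to the double sum. Over the other batches $\sum V_t\le\Gamma_T$, so by Cauchy–Schwarz they contribute at most $\sqrt{TK\Gamma_T}$. $\square$

*Proof of Theorem 1.* We work on the event of Lemma 1 and first bound the terms outside $J$. Let $x=x_{t+1}^0$. Apply (3) at the maximizer of $f_t^-$, then at $x$, and use $\sqrt{u^2-v^2}+v\le\sqrt2\,u$:
$$y_t^\bullet\le f_{t+1}^+(x)+\sqrt{\beta_t}\,\eta_t\le\mu_t(x)+\sqrt{\beta_{t+1}}\big(\sqrt2\,\sigma_t(x)+2\eta_t\big).$$
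If $x\notin\mathfrak R_t^+$, this forces $(2-\sqrt2)\sigma_t(x)<2\eta_t$, and so $w_{t+1}^0\le4\eta_t$. Since $w_0^0\le1$,
$$\sum_{t<T,\ t\notin J}w_t^0\le1+4E.\tag{5}$$

Next let $t<T$ and $e_t^k=\mu_t(x_t^k)-f(x_t^k)$. By (2), $f(x^\star)\le f_t^+(x_t^0)+\sqrt{\beta_t}\,\eta_t$. Since $x_t^k\in\mathfrak R_t^+$, we also have $\mu_t(x_t^k)+2\sqrt{\beta_T}\,w_t^k\ge f_t^-(x_t^0)$. Therefore
$$r_t^{(0)}\le\sqrt{\beta_T}\,(w_t^0+\eta_t)+e_t^0,\qquad r_t^{(k)}\le\sqrt{\beta_T}\,(2w_t^0+2w_t^k+\eta_t)+e_t^k.\tag{6}$$
By (2) again, $e_t^k\le\sqrt{\beta_T}\,(w_t^k+\eta_t)$. Summing, with $W=\sum_{t<T}(w_t^0+\eta_t)$,
$$R_T^K\le2\sqrt{\beta_T}\,W,\qquad R_{TK}\le\sqrt{\beta_T}\Big(2KW+3\sum_{t<T}\sum_{k<K}w_t^k\Big).$$
Lemma 2 and (5) give $W\le\sqrt{T\Gamma_T/K}+1+5E$, and Lemma 2 bounds the double sum. Both claims follow. $\square$

To recover the printed constants, we bound the errors $e_t^k$ on average.

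*Proof of Corollary 1.* We have $\mathbb E[\,|e_t^k|\mid\mathcal F_t]\le w_t^k$ and $\{t\in J\}\in\mathcal F_t$. By Markov's inequality, outside an event of probability $0.04\,\delta$, the sums $\sum_{t\in J}|e_t^0|$ and $\sum_{t,k}|e_t^k|$ are at most $50/\delta$ times the respective bounds of Lemma 2. Insert this in (6), still using (2) for the terms of $R_T^K$ with $t\notin J$. With probability at least $1-\delta$,
$$R_T^K\le\big(\sqrt{\beta_T}+50/\delta\big)\sqrt{T\Gamma_T/K}+C_0\sqrt{\beta_T},$$
$$R_{TK}\le\big(4\sqrt{\beta_T}+50/\delta\big)\big(\sqrt{TK\Gamma_T}+K\Gamma_T\big)+C_0K\sqrt{\beta_T}.$$

Here $\beta_T\to\infty$ and $\Gamma_T\ge\Gamma_1>0$. Moreover $\Gamma_T=o(T)$. To see this, partition $\mathcal X$ into finitely many cells within which the increments of $f$ have deviation at most $\varepsilon$. At a point preceded by $m\ge1$ queries in its cell, the average of those observations predicts $f$ with mean squared error at most $\varepsilon^2+\sigma^2/m$. The factorization in Lemma 2 then gives $2\gamma_n\le n\varepsilon^2/\sigma^2+\mathcal O_\varepsilon(\log n)$ for every $\varepsilon>0$.

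The two bounds are thus $(1+o(1))\sqrt{(T/K)\beta_T\Gamma_T}$ and $(4+o(1))\sqrt{TK\beta_T\Gamma_T}$. Since $1<\sqrt2$ and $4<\sqrt{18}$, they imply (1) for large $T$. $\square$

## 5 Counterexamples

Both examples have a finite domain and use $\pi_t=\pi^2(t+1)^2/6$.

### 5.1 Batch Regret

Let $\mathcal X=\{\rho,1\}$ with $|\rho|<1$, and let $\kappa(x,x')=xx'$. Then $f(x)=xZ$ with $Z$ standard normal, and $\gamma_n=\frac12\log(1+n\sigma^{-2})$. The point $1$ always has the larger variance, so the whole first batch is placed there and
$$R_1^K=(1-\rho)\max(-Z,0).$$
Take $\rho=1/2$, $\delta=0.005$ and $T=1$. The regret exceeds $1.2$ with probability $\Pr(Z<-2.4)>\delta$. Yet the first bound in (1) tends to $(\pi/\sqrt6)^{1/2}<1.14$ as $K\to\infty$. Taking $\delta$ smaller defeats any other pair of constants. The missing term is the boundary term dropped from the telescoping sum in Lemma 3 of [1].

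The same model shows that the factor 2 in Theorem 1 is optimal. Fix $T$ and $K$ and let $\sigma\to\infty$. Then $\Gamma_T\to TK$, $\sigma_t(x)\to|x|$, and $\mu_t\to0$ in probability. So, with probability tending to one, all queries are at $1$ and $R_T^K=T(1-\rho)\max(-Z,0)$. As $\delta\to0$, the $(1-\delta)$-quantile of $-Z$ is asymptotic to $\sqrt{\beta_T}$. A bound $\sqrt{\beta_T}\,(c\sqrt{T\Gamma_T/K}+C)$ with absolute constants therefore needs $cT+C\ge(1-\rho)T$. Letting $T\to\infty$ and $\rho\to-1$ gives $c\ge2$. This is the only place where we use a kernel with a negative entry.

### 5.2 Full Regret

The argument in [1] sums the deviations $\sigma_t(x_t^k)$ as if they were the updated deviations $\sigma_t^{(k)}(x_t^k)$. We show that its conclusion fails even when $K\ll T$ and the first batch is not charged. In the example, new suboptimal points keep entering the relevant region as $\beta_t$ grows.

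Let $\delta=0.05$, let $K$ be large and even, and put $T=K^2$, $N=\lceil T\log^2T\rceil$ and $\mathcal X=\{0,\dots,N\}$. Then $\beta_T\sim6\log T$. Let the values of $f$ be independent, with deviation $1$ at the point $0$ and $s_i=i/(N\sqrt{\beta_T})$ at $i\ge1$. The event
$$A=\Big\{1.1\le f(0)\le1.5,\ \ \max_{i\ge1}f(i)\le0.6\Big\}$$
has probability at least $0.068-Ne^{-0.18\beta_T}$, which exceeds $\delta$ for large $K$.

Write the noise as $\sigma$ times fixed standard normal variables, and let $\sigma\to0$. At a queried point the posterior mean tends to the true value and the deviation is at most $\sigma$. At an unqueried point $i\ge1$ we have $f_t^+(i)\le1$ for $t<T$. Hence, almost surely on $A$, the following hold for all small $\sigma$.

- The first batch consists of $0$ and the $K-1$ largest indices.
- For $1\le t<T$ we have $x_t^0=0$, and $\mathfrak R_t^+$ consists of $0$ and the unqueried $i$ with $2\sqrt{\beta_{t+1}}\,s_i>f(0)$.

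Let $T/2\le t<T$. The open interval between $f(0)/(2\sqrt{\beta_{t+1}})$ and $f(0)/(2\sqrt{\beta_t})$ lies below $0.8/\sqrt{\beta_T}$. Its length is of order $1/(T\beta_T^{3/2})$, which exceeds the spacing of the $s_i$ by a factor of order $\log T$. It thus contains some $s_i$ with $i\le0.8N$. This point $i$ is still unqueried and belongs to $\mathfrak R_t^+$.

Throughout batch $t$, the inverse variance at $i$ is at most $s_i^{-2}+(K-2)\sigma^{-2}<K\sigma^{-2}$. The inverse variance at $0$ is at least $t\sigma^{-2}\ge K\sigma^{-2}$. So none of the $K-1$ exploratory queries is at $0$, and each costs at least $1/2$. For small $\sigma$, with probability greater than $\delta$,
$$R_{TK}\ge T(K-1)/4.$$

On the other hand, $\Gamma_T\le(N+1)\log(1+TK\sigma^{-2})/\log(1+\sigma^{-2})\le2N$ for small $\sigma$. The second bound in (1) is then $\mathcal O(T\sqrt K\log^{3/2}T)=o(TK)$. It fails for any constants, even after adding $\mathcal O(K\sqrt{\beta_T})$. The additive term of Theorem 1 is $\mathcal O(TK\log^{5/2}T)$ here, so this example attains it up to logarithmic factors.

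## 6 Conclusion

The regret bounds of GP-UCB-PE follow from a confidence statement for the posterior mean and the determinant inequality (4). The batch regret has the $\sqrt K$ improvement announced in [1], up to a term of the order of one iteration's regret. The full regret matches the sequential rate after a start-up cost of order $K(1+\Gamma_T)\sqrt{\beta_T}$. In our example that cost comes from points which leave the relevant region and later return, so it would be interesting to know how far nested regions reduce it.
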